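# A Direct Proof of Asymptotic Normality in the Quantile Single-Index Model for Zero-Inflated Outcomes

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang and Wang (2025) model zero-inflated outcomes by joining a logistic regression to a single-index quantile regression. Their main theorem gives the limiting law of the profile spline estimator of the index at an estimated quantile level. We prove it directly, without using any limit theorem for quantile regression. The argument rests on one deviation inequality and one directional derivative of the check loss. The printed statement needs repair, so we correct its covariance and supply conditions that it leaves unstated. The estimator and the smoothness requirement $r>3/2$ are unchanged. The same tools give results for the quantile curve.

*Key words and phrases:* Asymptotic normality; B-splines; quantile regression; single-index model; zero-inflation.

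## 1 Introduction

Microbiome abundances are often exactly zero, and their positive values are widely dispersed. Parametric models for such data, such as that of Lambert (1992), depend on a correctly specified distribution. Ling et al. (2022) instead combined a logistic model for the zeros with linear quantile regression (Koenker and Bassett, 1978) for the positive values. Wang and Wang (2025), henceforth WW, replaced the linear part by a single-index model.

Theorem 1 of WW states that the estimated index is asymptotically normal. Its proof has two layers. The first is the fixed-level theorem of Ma and He (2016), which WW quote and which rests on an analysis of the profiled spline fit as a function of the index. The second transfers that theorem to a quantile level estimated from the logistic fit. We know of no other proof.

We replace both layers by one argument, based on three observations.

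1. The check loss is affine in its level. The estimated level therefore adds one linear term, and no quantile process needs to be studied.
2. The profile estimator is a joint minimizer. One explicit path through it gives the estimating equation, so no Bahadur representation of the spline coefficients is needed.
3. Every random function that arises is piecewise polynomial. One inequality then controls the loss, the score and the number of exactly fitted observations.

The ingredients have precedents. The path is an approximately least favorable submodel in the sense of Murphy and van der Vaart (2000). Kuchibhotla and Patra (2020) use such paths for single-index least squares, and theirs is the closest argument in outline. Zhao, Lian and Liang (2017) use orthogonalization in a related spline quantile model. Rescaling by convexity follows van de Geer (2002), and bounding a score by the exact fits follows Ruppert and Carroll (1980). Our deviation inequality is a simple ratio bound of the kind studied by Giné and Koltchinskii (2006).

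The theorem cannot be proved exactly as printed. Its numbered assumptions neither identify the index nor restrict the growth of the number of knots, and both covariance terms contain errors. Section 2 gives the corrected statement and lists the added conditions, and Section 3 illustrates the problems. The proof occupies Supplement S1.1–S1.2.

## 2 Methods

### 2.1 Notations and model

Let $Y\ge0$, $x\in\mathbb R^p$ and $D=I(Y>0)$. The model is
$$
P(D=1\mid x)=\pi(x)=\frac1{1+e^{-x^\top\gamma}},\qquad Q_t(x):=Q_Y(t\mid x,Y>0)=G_t(x^\top\beta_t),\quad 0<t<1 .
$$
Write $F(\cdot\mid x)$ and $f(\cdot\mid x)$ for the distribution function and density of $Y$ given $x$ and $D=1$.

**Assumption 1.** The support $\mathcal C$ of $x$ is compact, $p$ is fixed, and $\beta_t\in\Theta=\{\beta:|\beta|=1,\ \beta_1\ge0\}$. Each $G_t$ is defined on the range of its index.

Fix $x_0$ and $\tau\in(1-\pi(x_0),1)$. Then $Q_Y(\tau\mid x_0)=Q_s(x_0)$, where
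$$s=1-(1-\tau)/\pi(x_0)$$
is the level that WW call $\tau_s$. Abbreviate
$$
\beta_*=\beta_s,\quad G=G_s,\quad q=Q_s(x),\quad u=x^\top\beta_*,\quad \epsilon=Y-q,\quad f_*=f(q\mid x),\quad w=\pi f_* .
$$
Define
$$
\zeta(u)=\frac{E(wx\mid u)}{E(w\mid u)},\qquad z=G'(u)\{x-\zeta(u)\},\qquad \psi=D\{s-I(\epsilon<0)\},
$$
$$
\Lambda=E(wzz^\top),\qquad \Omega=E(\pi zz^\top),\qquad \mathcal I=E\{\pi(1-\pi)xx^\top\}.
$$
Here $\zeta$ is the function $E^*(x\mid u)$ of WW, computed among positive outcomes. By construction,
$$
E(wz\mid u)=0,\qquad \beta_*^\top z=0,\qquad \Lambda=E\{wzG'(u)x^\top\}. \tag{2.1}
$$

### 2.2 Estimation

Let $\hat\pi$ be the logistic maximum likelihood fit, and put $\hat s=1-(1-\tau)/\hat\pi(x_0)$.

As in WW, let $\mathcal S_\beta$ be the splines of order $m$ on $[\min_ix_i^\top\beta,\max_ix_i^\top\beta]$. The relative positions of the knots depend only on $n_0=\sum_iD_i$. All relative spacings are of exact order $1/J$, for a deterministic sequence $J=J_n$. We continue the two end pieces as polynomials.

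With $\rho_t(a)=a\{t-I(a<0)\}$, let $\hat h_t(x)=\hat g_t(x^\top\hat\beta_t)$ be any minimizer of
$$
\sum_{i=1}^nD_i\,\rho_t\{Y_i-g(x_i^\top\beta)\}\qquad\text{over }\beta\in\Theta,\ g\in\mathcal S_\beta .
$$
Minimizing first over $g$ shows that this is the profile estimator. The minimum is global, and the spline coefficients are unrestricted. We drop the subscript when $t=\hat s$.

### 2.3 Construction of quantile curve

Fix $\delta\in(0,1/2)$, and for any $\tau\in(0,1)$ put $a=\tau-1+\hat\pi(x_0)$. The curve estimator of WW is
$$
\widehat Q_Y(\tau\mid x_0)=\begin{cases}0,&a<0,\\ n^\delta a\,\hat h_{n^{-\delta}/\hat\pi(x_0)}(x_0),&0\le a\le n^{-\delta},\\ \hat h_{\hat s}(x_0),&a>n^{-\delta}.\end{cases}
$$

### 2.4 Assumptions for asymptotic properties

Assumptions 1–3 are those of WW, and we keep their numbering.

**Assumption 2.**

- (2.1) The observations are i.i.d.
- (2.2) The density $f(\cdot\mid x)$ is bounded and Lipschitz on its support, uniformly in $x$.
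- (2.3) $Q_t(x)\to0$ as $t\downarrow0$.
- (2.4) The map $t\mapsto\beta_t$ has a bounded derivative $\dot\beta_t$.
- (2.5) $E(xx^\top)$ is finite.
- (2.6) For unit vectors $\beta$ in a ball $U$ about $\beta_*$, the density of $x^\top\beta$ is uniformly bounded away from $0$ and $\infty$ on $T_\beta=[\min_{\mathcal C}x^\top\beta,\max_{\mathcal C}x^\top\beta]$.

Let $\tilde h_\beta$ minimize the expected level-$s$ loss given $(x_i,D_i)_{i\le n}$, among the functions $g(x^\top\beta)$ with $g\in\mathcal S_\beta$.

**Assumption 3.**

- (3.1) Each $G_t$ is Hölder smooth of order $r>3/2$.
- (3.2) With probability tending to one, $|\nabla_\beta\tilde h_\beta(x_i)-\nabla_\beta\tilde h_{\beta_*}(x_i)|\le c_0|\beta-\beta_*|$ for all $\beta\in U$ and all $i$ with $D_i=1$.
- (3.3) For each $x$, $\sup_t|\partial Q_t(x)/\partial t|<\infty$.
- (3.4) The function $\zeta$ has a bounded continuous derivative.

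In Assumption (2.2) only the support can be meant, because (3.3) keeps $f$ away from zero there. WW impose (3.2) for every design, which is more than we need.

Put $\alpha=\min(r-1,1)$, so that $\alpha>1/2$. The following conditions are not among the numbered assumptions of WW.

**Assumption 4.**

- (4.1) $m\ge r$ and $n^{1/(2r+2\alpha)}\ll J\ll n^{1/4}/\log n$.
- (4.2) If $b_k\in\Theta$, the $g_k$ are measurable, and $g_k(x^\top b_k)\to q$ in probability, then $b_k\to\beta_*$.
- (4.3) $\mathcal I$ is positive definite, and $\Lambda$ is positive definite on $\beta_*^\perp$.
- (4.4) $EY<\infty$, and the derivatives $G_t'$ are equicontinuous for $t$ near $s$.

Condition (4.1) covers the knot formula of WW (Section 2.6). Conditions (4.2) and (4.3) make precise the identifiability and positive definiteness that WW assert in their text. Since $\Lambda\beta_*=0$, definiteness can hold only on $\beta_*^\perp$. Condition (4.4) is automatic if the bounds in (3.1) and (3.3) are read as uniform.

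Condition (4.2) forces the first coordinate of $\beta_*$ to be positive. Otherwise $-\beta_*\in\Theta$ would also represent $q$.

### 2.5 Asymptotic properties for estimation

**Theorem 1.** *Under Assumptions 1–4,*
$$
\hat\beta_{\hat s}-\beta_s=\Lambda^+\frac1n\sum_{i=1}^n\psi_iz_i+(\hat s-s)\dot\beta_s+o_P(n^{-1/2}),
$$
*where $\Lambda^+$ is the Moore–Penrose inverse. Consequently $\sqrt n(\hat\beta_{\hat s}-\beta_s)\to_d N(0,\Sigma_1+\Sigma_2)$, with*
$$
\Sigma_1=s(1-s)\Lambda^+\Omega\Lambda^+,\qquad
\Sigma_2=(1-s)^2\{1-\pi(x_0)\}^2\,(x_0^\top\mathcal I^{-1}x_0)\,\dot\beta_s\dot\beta_s^\top .
$$
*Assumption (3.2) may be dropped if $x$ has a Lebesgue density.*

The $\Sigma_2$ printed in WW has the scalar $(x_0^\top\dot\beta_s)^2$ in place of the matrix $\dot\beta_s\dot\beta_s^\top$. Their $\Sigma_1$ omits the weight $\pi$ from $\Omega$ and carries a factor $b_0^{-1/2}$, where $b_0=\lim n_0/n=E\pi$.

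The next result is a by-product that corresponds to Theorems 2 and 3 of WW. At the change point the fitted level tends to zero, and there we need further conditions.

**Assumption 5** (change point only). Assumption (2.6) holds uniformly over $\Theta$. The functions $G_t/t$ have a common Lipschitz constant for small $t$. Assumption (4.2) holds with $q$ and $\beta_*$ replaced by $q_0=\lim_{t\downarrow0}Q_t/t$ and $\lim_{t\downarrow0}\beta_t$.

**Theorem 2.** *Let $x_0\in\mathcal C$ and let Assumptions 1–4 hold. Conditions that refer to $s$ are needed only in (iii).*

*(i) If $\tau<1-\pi(x_0)$, then $\widehat Q_Y(\tau\mid x_0)=0$ with probability tending to one.*

*(ii) If $\tau=1-\pi(x_0)$ and Assumption 5 holds, then for every $\delta\in(0,1/2)$,*
$$
\sqrt n\,\widehat Q_Y(\tau\mid x_0)\to_d\{1-\pi(x_0)\}(x_0^\top\mathcal I^{-1}x_0)^{1/2}q_0(x_0)\max(Z,0),\qquad Z\sim N(0,1).
$$

*(iii) If $\tau>1-\pi(x_0)$, then $\widehat Q_Y(\tau\mid x_0)-Q_Y(\tau\mid x_0)=O_P(\sqrt{J/n}+J^{-r})$.*

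### 2.6 Implementation details

The choice $J\asymp n^{1/(2r+1)}$ satisfies the rate condition in (4.1) for every $r>3/2$. WW take $J\asymp n^{1/(2m+1)}$ for links with $m$ derivatives. For $m\ge2$ this is covered by taking $r=m$. In particular, linear splines are allowed.

## 3 Examples

Let $x$ be the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Then $x$ has a density, and $x^\top\beta$ is uniform on $[-1,1]$ for every unit $\beta$. Take $\gamma=0$, so that $\pi=b_0=1/2$.

*Identifiability must be assumed.* Let the positive outcomes be uniform on $(0,1)$ and independent of $x$. The fits $\tilde h_\beta$ are constant, and Assumptions 1–3 hold with $\beta_t\equiv b$ for every $b\in\Theta$. No estimator converges to all these values.

*The covariance must be corrected.* Let the positive outcomes be uniform on $(0,2+x_1)$. Then $G_t(u)=t(2+u)$, $\beta_t=(1,0)^\top$ and $z=(0,sx_2)^\top$.

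To check (4.2), let $H_k$ be the reflection in the line through $b_k$. It preserves both $x^\top b_k$ and the law of $x$. Hence $q(H_kx)-q(x)\to0$ in probability, which forces $b_k\to(1,0)^\top$.

The other conditions of the density version of Theorem 1 are immediate, and $\Sigma_2=0$. The printed $\Sigma_1$ is $2^{3/2}$ times the true one. The same discrepancy occurs whenever $\gamma=0$.

## 4 Discussion

The estimated level enters Theorem 1 only through the term $(\hat s-s)E(\pi z)$. The linearization that handles the estimator also shows that $E(\pi z)=\Lambda\dot\beta_s$. The expansion therefore holds for any $\sqrt n$-consistent estimator of $s$, and other models for the zero part can be substituted.

Two questions remain open. We do not know whether (4.4) can be removed. We also do not claim Theorem 2(ii) without Assumption 5, although under it the limit law holds for all $\delta<1/2$, whereas WW state it for $\delta=1/4$.

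## Supplement S1: Asymptotic Properties of Estimation

### S1.1 Preliminaries

Write $P_n$ for the sample average, $\|\cdot\|$ for the $L_2(P)$ norm, and $\|\cdot\|_\infty$ for the supremum over $\mathcal C$. Expectations and norms hold estimated quantities fixed. The constants $c,C>0$ may change from line to line. Put
$$
\eta=\sqrt{J/n}\,\log n,\qquad \xi=\eta+J^{-r},\qquad \kappa=J\xi+J^{-\alpha}.
$$
Assumption (4.1), together with $\alpha>1/2$ and $2r-1\ge r+\alpha$, gives
$$
J^{3/2}\xi\to0,\qquad \xi\kappa+\eta\,\xi^{1/2}=o(n^{-1/2}). \tag{S1}
$$
Fix a sequence $\omega$ with $\xi\ll\omega\ll J^{-3/2}$.

Extend $G$ and $\zeta$, with the same smoothness, to a bounded interval containing every $T_\beta$. We use two textbook facts.

* On a partition with spacings of order $1/J$, a function that is Hölder smooth of order $a\le m$ has a spline approximant with uniform error $O(J^{-a})$. If $a>1$, the error in the derivative is $O(J^{1-a})$ (Schumaker, 2007, Chapter 6).
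* The logistic estimator satisfies $\hat\gamma-\gamma=\mathcal I^{-1}P_n(D-\pi)x+o_P(n^{-1/2})$ (van der Vaart, 1998, Section 5.5).

By the second fact and the delta method,
$$
\hat s-s=(1-s)\{1-\pi(x_0)\}\,x_0^\top\mathcal I^{-1}P_n(D-\pi)x+o_P(n^{-1/2}). \tag{S2}
$$

Next, for all $x\in\mathcal C$ and $a\in\mathbb R$,
$$
|F(q+a\mid x)-s-f_*a|\le Ca^2,\qquad c\le f_*\le C. \tag{S3}
$$
Indeed, by (3.3) the support of $f(\cdot\mid x)$ is an interval and $f_*>0$. Since $f$ is bounded, this interval contains $(q-c,q+c)$. The first bound follows from the Lipschitz condition when $|a|<c$, and it is trivial otherwise. Taking $a=Q_t-q$ gives
$$f_*=\sup_{t>s}\{(t-s)/(Q_t-q)-C(Q_t-q)\}.$$
Thus $f_*$ is lower semicontinuous and has a positive minimum on $\mathcal C$.

Say that a class of functions $\phi$ has *complexity $k$* if it is bounded by a constant, is Borel parametrized by $O(k)$ real numbers, and satisfies the following condition. The relation $\phi>y$ is a Boolean combination of $O(k)$ polynomial inequalities of bounded degree in $y$, the parameters, and $(x,Y,D,q,z)$.

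Consider bounded functions built from these variables and a fixed number of piecewise polynomials in $x^\top\beta$, by a fixed number of sums, products, truncations and indicators. If there are $O(J)$ pieces of bounded degree, these functions have complexity $J$: take $\beta$, the knots, the coefficients and any scalar factors as parameters. Every use of the next lemma in the proof of Theorem 1 is of this form.

**Lemma 1.** *For a class of complexity $k\le J$, put $\eta_k=\sqrt{k/n}\log n$. Then, uniformly over the class,*
$$|P_n\phi-E\phi|\le O_P(1)\,(\eta_k\|\phi\|+\eta_k^2).$$

*Proof.* Sets defined by $k$ real parameters and a Boolean combination of $l$ polynomial inequalities of degree at most $d$ have VC dimension at most $2k\log_2(8edl)$ (Goldberg and Jerrum, 1995). Hence the functions $\lambda\phi$, $0<\lambda\le1$, form a VC-subgraph class of dimension $V\le Ck\log n$.

For a bounded class of dimension $V$ whose members have norm at most $\sigma\le1/2$,
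$$
E\sup_\phi|P_n\phi-E\phi|\le C\Big\{\sigma\sqrt{V\log(1/\sigma)/n}+V\log(1/\sigma)/n\Big\}
$$
(van der Vaart and Wellner, 1996, Theorem 2.6.7, and 2011, Theorem 2.1). Apply this with $\sigma=\eta_k$ to the functions $\eta_k\phi/(\eta_k+\|\phi\|)$. The right side is $O(\eta_k^2)$, and Markov's inequality finishes the proof. ∎

**Lemma 2.** *Let $\beta\in\Theta\cap U$ and let $g$ be Lipschitz on $T_\beta$. Put $d=g(x^\top\beta)-q$ and $\Delta=|\beta-\beta_*|$. Then*
$$
|E(wzd)-\Lambda(\beta-\beta_*)|\le C\Delta\Big(\sup_{T_\beta}|g'-G'|+\Delta^\alpha\Big).
$$
*Moreover, $|\Lambda(\beta-\beta_*)|\ge c\Delta$ when $\Delta$ is small.*

*Proof.* Let $e=g-G$ on $T_\beta$, continued as a constant on each side. Then
$$
d=G'(u)x^\top(\beta-\beta_*)+O(\Delta^{1+\alpha})+e(x^\top\beta), \tag{S4}
$$
and $e(x^\top\beta)=e(u)+O(\Delta\sup|e'|)$. Multiply by $wz$, take expectations, and use equation (2.1). The last claim follows from (4.3) and $\beta_*^\top(\beta-\beta_*)=-\Delta^2/2$. ∎

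For a bounded function $d$, write $d^\circ=d/(1+\|d\|_\infty)$.

**Lemma 3.** *With probability tending to one, the following hold for all $\beta\in\Theta\cap U$ and $g\in\mathcal S_\beta$, with $d$ and $\Delta$ as in Lemma 2.*

*(a) $\|d\|_\infty\le C(J^{1/2}\|d\|+\Delta+1/J)$. In particular, $\|d^\circ\|\le cJ^{-1/2}$ implies $\|d\|_\infty\le C$.*

*(b) If $\|d\|+\Delta\le3\omega$, then*
$$\sup_{T_\beta}|g'-G'|=o(1),\qquad \Delta\le C\|d\|,\qquad \|(g'-G')(x^\top\beta)\|\le CJ(\|d\|+J^{-r}).$$

*Proof.* The part of $T_\beta$ outside the sample range has empirical mass zero. By Lemma 1 and Assumption (2.6), its length is $O_P(\eta^2)=o_P(1/J)$, uniformly in $\beta$. So the knots cut $T_\beta$ into intervals $K$ of length of order $1/J$. By equivalence of norms, polynomials $\chi$ of degree less than $m$ satisfy
$$
\sup_K|\chi|+J^{-1}\sup_K|\chi'|\le CJ^{1/2}\big\|\chi(x^\top\beta)I(x^\top\beta\in K)\big\|. \tag{S5}
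$$

(a) The event $\{x^\top\beta\in K\}$ has probability $O(1/J)$. On it, $q$ is within $C(\Delta+1/J)$ of a constant. Apply (S5) to $g$ minus that constant. For the second claim, substitute $\|d\|=(1+\|d\|_\infty)\|d^\circ\|$ and rearrange.

(b) Let $g_\beta\in\mathcal S_\beta$ be the approximant of $G$. Then $\|(g-g_\beta)(x^\top\beta)\|\le C(\|d\|+\Delta+J^{-r})$, so (S5) gives
$$
J^{-1/2}\sup_{T_\beta}|g'-G'|+\|(g'-G')(x^\top\beta)\|\le CJ(\|d\|+\Delta+J^{-r}).
$$
The supremum is therefore $O(J^{3/2}\omega)=o(1)$. Lemma 2 now gives $c\Delta\le C\|d\|+o(\Delta)$, and the other two claims follow. ∎

### S1.2 Proof of Theorem 1

Put $\hat d=\hat h-q$ and $\hat\Delta=|\hat\beta-\beta_*|$. Define
$$
L(d)=P_nD\{\rho_{\hat s}(\epsilon-d)-\rho_{\hat s}(\epsilon)\},\qquad R(a)=\int_0^a\{F(q+y\mid x)-s\}\,dy .
$$
Here $R(a)$ is the mean of $\rho_s(\epsilon-a)-\rho_s(\epsilon)$ given $x$ and $D=1$. By (S3) and the monotonicity of $F$,
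$$
c(|a|\wedge1)^2\le R(a)\le Ca^2. \tag{S6}
$$
We have $\rho_{\hat s}(a)=\rho_s(a)+(\hat s-s)a$, where $\rho_s$ is 1-Lipschitz and $\hat s-s=O_P(\eta)$. Lemma 1 therefore gives
$$
L(d)=E\{\pi R(d)\}+O_P(\eta\|d\|+\eta^2), \tag{S7}
$$
uniformly over each bounded family of functions $d$ used below. Comparing the estimator with the approximant at $\beta_*$, we get
$$
L(\hat d)\le L\{g_{\beta_*}(u)-q\}=O_P(\xi^2). \tag{S8}
$$

**Step 1: $\hat\Delta\to_P0$.** Let $\hat d_M$ be $\hat d$ truncated to $[-M,M]$, where $M\ge1$. Truncating both $\epsilon$ and $\hat d$ moves their difference towards zero without reversing its sign. Hence
$$L(\hat d_M)\le L(\hat d)+P_n(|\epsilon|-M)_+ .$$
By (S6)–(S8),
$$c\,\big\||\hat d|\wedge1\big\|^2\le E(|\epsilon|-M)_++o_P(1),$$
with $c$ independent of $M$. Let $M\to\infty$, using $EY<\infty$, and apply (4.2).

**Step 2: $\|\hat d\|=O_P(\xi)$.** Since $L$ is convex and $L(0)=0$, (S8) gives $L(\hat d^\circ)\le O_P(\xi^2)$. As $|\hat d^\circ|\le1$, (S6) and (S7) give
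$$c\|\hat d^\circ\|^2\le O_P(\xi^2+\eta\|\hat d^\circ\|).$$
Thus $\|\hat d^\circ\|=O_P(\xi)$. By Lemma 3(a), $\|\hat d\|_\infty\le C$ with probability tending to one, and the claim follows.

**Step 3: $\hat\Delta\le\omega$ with probability tending to one.** This is the only use of (3.2). Put $\tilde d_\beta=\tilde h_\beta-q$. It minimizes $P_nDR(d)$ among fits with index $\beta$. Compare it with $\hat d$ when $\beta=\hat\beta$, and with $g_{\beta_*}(u)-q$ when $\beta=\beta_*$. By (S6), Step 2 and Lemma 1,
$$P_nD(|\tilde d_\beta|\wedge1)^2=O_P(\xi^2)\qquad\text{for }\beta\in\{\hat\beta,\beta_*\}.$$

On the event $\hat\Delta>\omega$, put $\lambda=\omega/\hat\Delta$ and $\bar\beta=\beta_*+\lambda(\hat\beta-\beta_*)$. By (3.2), at each positive observation,
$$
|\tilde d_{\bar\beta}-(1-\lambda)\tilde d_{\beta_*}-\lambda\tilde d_{\hat\beta}|\le c_0\,\omega\hat\Delta .
$$
Hence $P_nD(\tilde d_{\bar\beta}^{\,\circ})^2=o_P(\omega^2)$, and Lemma 1 gives $\|\tilde d_{\bar\beta}^{\,\circ}\|=o_P(\omega)$.

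Rescaling an index does not change the available fits, and $\bar\beta/|\bar\beta|$ lies at distance $\omega\{1+o_P(1)\}$ from $\beta_*$. Lemma 3(a) and (b) then give $\omega/2\le C\|\tilde d_{\bar\beta}\|=o_P(\omega)$. So the event has vanishing probability.

Write $\hat u=x^\top\hat\beta$. Lemma 3(b) now applies to the estimator:
$$
\hat\Delta=O_P(\xi),\qquad \sup_{T_{\hat\beta}}|\hat g'-G'|=o_P(1),\qquad \|(\hat g'-G')(\hat u)\|=O_P(J\xi). \tag{S9}
$$

**Step 4: the estimating equation.** Fix $v\in\mathbb R^p$. For small $\lambda\ge0$, let $A_\lambda$ be the increasing affine map from the sample range of $x^\top(\hat\beta+\lambda v)$ onto that of $\hat u$. For any $\chi\in\mathcal S_{\hat\beta}$, the function
$$h_\lambda(x)=(\hat g+\lambda\chi)\big(A_\lambda\{x^\top(\hat\beta+\lambda v)\}\big)$$
is an admissible fit, and $h_0=\hat h$.

The endpoints of the range are piecewise linear in $\lambda$, with bounded slopes, and its length is bounded below. So the argument of $\hat g+\lambda\chi$ has right derivative $x^\top v+l(\hat u)$ at $\lambda=0$, where $l$ is affine with bounded coefficients.

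Choose $\chi$ within $CJ^{-\alpha}$ of the $\alpha$-Hölder function $-G'\cdot(\zeta^\top v+l)$. When $\hat u$ is not a knot, the right derivative of $h_\lambda$ at zero is
$$
\dot h=\hat g'(\hat u)\{x^\top v+l(\hat u)\}+\chi(\hat u)
=z^\top v+O\big(|\hat g'-G'|(\hat u)+J^{-\alpha}+\hat\Delta^\alpha\big).
$$
At knots, define $\dot h$ by the same formula with the right derivative of $\hat g$. By (S9), $\dot h$ is bounded and $\|\dot h-z^\top v\|=O_P(\kappa)$.

The right derivative of the loss along this path is nonnegative. A positive observation contributes $-\{\hat s-I(\epsilon<\hat d)\}\dot h$, unless it is fitted exactly or its index is a knot. In those cases it contributes $O(1)$. For fixed parameters the exceptional event has probability zero, so by Lemma 1 its empirical frequency is $O_P(\eta^2)$. Therefore
$$
P_nD\{\hat s-I(\epsilon<\hat d)\}\dot h\le O_P(\eta^2). \tag{S10}
$$

Write the function averaged in (S10) as $\{\psi+(\hat s-s)D\}z^\top v+\phi$. Since $f$ is bounded, $\|\phi\|=O_P(\kappa+\xi^{1/2})$. By (S3),
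$$
\begin{aligned}
E\phi&=E\Big(\pi\big[(\hat s-s)(\dot h-z^\top v)-\{F(q+\hat d\mid x)-s\}\dot h\big]\Big)\\
&=-E(w\hat d\,z^\top v)+O_P(\xi\kappa).
\end{aligned}
$$
Lemma 1 and (S1) give $P_n\phi=-E(w\hat d\,z^\top v)+o_P(n^{-1/2})$. Apply (S10) with $v$ equal to each coordinate vector and its negative. The result is
$$
E(wz\hat d)=P_n\psi z+(\hat s-s)E(\pi z)+o_P(n^{-1/2}). \tag{S11}
$$

**Step 5: two applications of Lemma 2.** First apply the lemma to the true curve $d_t=Q_t-q$ as $t\to s$. Since $F(q+d_t\mid x)=t$, (S3) and monotonicity give $\|d_t\|_\infty=O(|t-s|)$, and then
$$f_*d_t=t-s+O(|t-s|^2).$$
In particular $\sup_{T_{\beta_t}}|G_t-G|\to0$. By the equicontinuity in (4.4), also $\sup_{T_{\beta_t}}|G_t'-G'|\to0$. Lemma 2 yields
$$(t-s)E(\pi z)=\Lambda(\beta_t-\beta_*)+o(|t-s|),$$
so $E(\pi z)=\Lambda\dot\beta_s$.

Next apply the lemma to $\hat d$. By (S9) and (S11),
$$
\Lambda(\hat\beta-\beta_*)+o_P(\hat\Delta)=P_n\psi z+(\hat s-s)\Lambda\dot\beta_s+o_P(n^{-1/2}).
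$$
The right side is $O_P(n^{-1/2})$, and hence so is $\hat\Delta$. Multiply by $\Lambda^+$. The matrix $\Lambda^+\Lambda$ projects onto $\beta_*^\perp$. It fixes $\dot\beta_s$, because $|\beta_t|\equiv1$, and it changes $\hat\beta-\beta_*$ by a vector of length $\hat\Delta^2/2$. This proves the expansion.

Finally, $E(\psi\mid x,D)=0$ and $E(\psi^2\mid x)=s(1-s)\pi$. So $\psi z$ has covariance $s(1-s)\Omega$ and is uncorrelated with $(D-\pi)x$. The central limit theorem and (S2) give the stated limit. ∎

*The density version.* Suppose that $x$ has a Lebesgue density. Only Step 3 changes. In (S4),
$$E\{wz\,e(x^\top\beta)\}=\int e\,p_\beta,$$
where $p_\beta$ is the density of the vector measure $B\mapsto E\{wzI(x^\top\beta\in B)\}$. Rotations act continuously on $L_1(\mathbb R^p)$, so $p_\beta\to p_{\beta_*}=0$ in $L_1$ as $\beta\to\beta_*$. The convergence also holds in $L_2$, because $|p_\beta|\le C$ by Assumption (2.6). The displayed term is thus $o(1)\|e(x^\top\beta)\|=o(\|d\|+\Delta)$. Steps 1 and 2 then give $\hat\Delta\le C\|\hat d\|=o_P(\omega)$. ∎

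### S1.3 Proof of Theorem 2

Part (i) follows from the consistency of $\hat\pi$.

**Part (ii).** Put $t=n^{-\delta}/\pi(x_0)$ and $\hat t=n^{-\delta}/\hat\pi(x_0)$, so that $\hat t-t=O_P(tn^{-1/2})$.

Boundedness of $f$ gives $Q_t\ge ct$. Assumption 5, together with Assumptions (2.3) and (3.3) at one point, gives $Q_t\le Ct$. Hence $t=f(0+\mid x)Q_t+O(t^2)$. It follows that $f\ge c$ near zero and that $Q_t/t\to q_0$ uniformly.

For a function $e$ with $|e|\le1$, let
$$\phi=D\{\rho_t(Y-Q_t-te)-\rho_t(Y-Q_t)\}/t .$$
Then $|\phi|\le|e|\{t+I(0<Y\le Ct)\}$, so $\|\phi\|\le Ct^{1/2}\|e\|$. Also $E\phi\asymp t\|e\|^2$.

Apply Lemma 1 with $Q_t$ in place of $q$. The excess loss of $Q_t+te$ at level $\hat t$, divided by $t^2$, equals
$$E\phi/t+O_P(\bar\eta\|e\|+\bar\eta^2),\qquad \bar\eta=\eta/\sqrt t .$$
By (4.1) and $\delta<1/2$, we have $\bar\eta=o(J^{-1/2})$.

Put $\hat e=(\hat h_{\hat t}-Q_t)/t$. The function $G_t/t$ has a spline approximant with error $O(1/J)$. The convexity argument of Step 2 therefore gives $\|\hat e^\circ\|=O_P(\bar\eta+1/J)=o_P(J^{-1/2})$.

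The proof of Lemma 3(a) uses only the density bounds and a Lipschitz link. Under Assumption 5 it gives
$$\|\hat e\|_\infty\le C(J^{1/2}\|\hat e\|+|\hat\beta_{\hat t}-\beta_t|+1/J).$$
Thus $\hat e$ is bounded and $\|\hat e\|=o_P(J^{-1/2})$. Identifiability of $q_0$ gives $\hat\beta_{\hat t}-\beta_t\to_P0$, and the display then gives $\|\hat e\|_\infty\to_P0$. Consequently
$$
\sqrt n\,\widehat Q_Y(\tau\mid x_0)=\sqrt n\,\{\hat\pi(x_0)-\pi(x_0)\}_+\,\{q_0(x_0)/\pi(x_0)+o_P(1)\}.
$$
The limit law of the logistic estimator finishes the proof.

**Part (iii).** With probability tending to one, the error is $\hat d(x_0)$. Let $B_j(x)$ be the $j$th normalized B-spline of $\mathcal S_{\hat\beta}$, evaluated at $\hat u$. Let $B_j^*$ be its analogue for $\beta_*$.

Both functions are bounded and vanish outside an event of probability $O(1/J)$. Also $\|B_j-B_j^*\|_\infty\le CJ\hat\Delta$, and $\|\hat d\|_\infty=O_P(1/J)$ by Lemma 3(a). Hence
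$$\phi_j=D\{\hat s-I(\epsilon<\hat d)\}B_j-\psi B_j^*$$
satisfies, uniformly in $j$,
$$\|\phi_j\|=O_P(1/J),\qquad E\phi_j=-E(w\hat dB_j)+O_P(n^{-1/2}/J+\xi^2).$$
Each $\phi_j$ involves a bounded number of polynomial pieces, so Lemma 1 applies with $k=1$.

Perturbing $\hat h$ by $\pm\lambda B_j$, as in (S10), gives $P_n(\phi_j+\psi B_j^*)=O_P(\eta^2)$. Write $\hat d=\sum_k\theta_kB_k+O(J^{-r}+\hat\Delta)$, where $\theta$ is the coefficient vector of $\hat g-g_{\hat\beta}$. Then, uniformly in $j$,
$$
\sum_kM_{jk}\theta_k=JP_n\psi B_j^*+O_P(n^{-1/2}\log n+J^{-r}),\qquad M_{jk}=JE(wB_jB_k).
$$

The matrix $M$ has bounded bandwidth. Its eigenvalues lie in $[c,C]$, by the $L_2$ stability of B-splines (DeVore and Lorentz, 1993, Chapter 5). Any such symmetric matrix satisfies $|(M^{-1})_{jk}|\le C\varrho^{|j-k|}$ for a constant $\varrho<1$ (Demko, Moss and Smith, 1984).

Condition on $(x_i,D_i)_{i\le n}$. Each $JP_n\psi B_k^*$ is centered, with variance at most $J^2P_n(B_k^*)^2/n$. By Lemma 1 this is $O_P(J/n)$, uniformly in $k$. Since $J\hat\Delta\to_P0$, the indices $j$ with $B_j(x_0)\ne0$ lie within a bounded distance of an index $j_0$ that is fixed by the conditioning. Therefore
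$$
|\hat d(x_0)|\le C\sum_k\varrho^{|k-j_0|}\,|JP_n\psi B_k^*|+O_P(n^{-1/2}\log n+J^{-r})=O_P(\sqrt{J/n}+J^{-r}),
$$
by Markov's inequality. ∎
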